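# SECOND ORDER MINIMAX ESTIMATION OF THE TREND COEFFICIENT OF AN ERGODIC DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary one dimensional diffusion with unit diffusion coefficient is observed continuously on $[0,T]$. Dalalyan and Kutoyants found the leading term (Pinsker's constant) of the local minimax $L^2$-type risks for its trend coefficient and for the derivative of its invariant density. We find the next term in both problems. The parameter set is their Sobolev ball of integer order $k\ge1$, intersected with a fixed, sufficiently small uniform neighborhood of a known central trend, which is mean reverting and has a polynomially bounded $k$-th derivative. For the trend the second term is $-\gamma/T$, where $\gamma>0$ is the value of an extremal problem determined by $k$ and the central invariant density. For the derivative it contains a further explicit summand and can have either sign.

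*Key words and phrases.* Ergodic diffusion, trend estimation, derivative estimation, Pinsker's constant, second order efficiency.

## 1. Introduction

Suppose that we observe a path $X^T=\{X_t,\ 0\le t\le T\}$ of the solution of
$$dX_t=S(X_t)\,dt+dW_t, \tag{1}$$
where $W$ is a standard Wiener process and the trend coefficient $S$ is unknown. For the trends considered here there is an invariant density $f_S$, proportional to $\exp\{2\int_0^xS\}$, with distribution function $F_S$. We take $X_0$ with this density, and estimate $S$ and $f_S'=2Sf_S$ as $T\to\infty$.

Fix an integer $k\ge1$, a number $R>0$ and a central function $S_0$, and put $f_0=f_{S_0}$. With $\|\cdot\|$ the norm of $L^2(\mathbb R)$, let
$$\Sigma_\delta=\big\{S\in C^k(\mathbb R):\ \sup|S-S_0|\le\delta,\ \ \|f_S^{(k+1)}-f_0^{(k+1)}\|^2\le4R\big\},$$
$$r_T=\inf_{\bar S}\sup_{S\in\Sigma_\delta}\mathbf E_S\|(\bar S-S)f_S\|^2,\qquad \tilde r_T=\inf_{\bar\vartheta}\sup_{S\in\Sigma_\delta}\mathbf E_S\|\bar\vartheta-f_S'\|^2 .$$
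Dalalyan and Kutoyants [6] proved that, when $T\to\infty$ and then $\delta\to0$, both $T^{2k/(2k+1)}r_T$ and $T^{2k/(2k+1)}\tilde r_T/4$ tend to the constant of Pinsker [14],
$$P(k,R)=(2k+1)\Big(\frac{k}{\pi(k+1)(2k+1)}\Big)^{\frac{2k}{2k+1}}R^{\frac1{2k+1}}. \tag{2}$$

This result was later made adaptive (see [5], and [10] for a risk on an interval), extended to several dimensions [16], and complemented by the asymptotic equivalence of (1) to a Gaussian shift [8]. All of these describe the risk up to a factor $1+o(1)$. Second order results are known for the distribution function [11] and the invariant density [7], but there the first term is parametric and a constant of Pinsker's type is the second one. In the Gaussian sequence model, Allard [2] expands the linear minimax risk and bounds its relative distance to the minimax risk. For Sobolev ellipsoids his bound is of order $\sqrt{(\log N)/N}$, where $N$ is the effective dimension. The terms found below are of relative order $1/N$.

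Suppose that $S_0$ is mean reverting, that $S_0^{(k)}$ has a polynomial majorant, and that $\delta$ is fixed and small enough (see (6)). We prove that
$$r_T=P(k,R)\,T^{-\frac{2k}{2k+1}}-\frac{\gamma}{T}+o\Big(\frac1T\Big), \tag{3}$$
$$\tilde r_T=4P(k,R)\,T^{-\frac{2k}{2k+1}}+\frac{4\,(\Xi(S_0)-\gamma)}{T}+o\Big(\frac1T\Big), \tag{4}$$
where $\gamma=\gamma(k,f_0)$ is defined in (9) and
$$\Xi(S)=\iint f_S'(x)^2\,\frac{(1_{\{y>x\}}-F_S(y))^2}{f_S(y)}\,dx\,dy-2\int f_S^2 . \tag{5}$$
The constant $\gamma$ lies between two explicit positive multiples of $\int f_0^3/\int f_0^2$.

Thus the two problems, equivalent at the first order, separate at the second. The functional $\Xi$ reflects the dependence of the observations and is very large for a metastable process. It enters the risk for the derivative but cancels from the risk for the trend.

We need neither the passage $\delta\to0$ nor the extra smoothness of $S_0$ required in [6]. The majorant for $S_0^{(k)}$ is assumed in Theorem 5 of [6] and in [5], whereas Theorems 1–4 of [6] assume one only for $S_0$. Unlike the estimators of [5] and [6], ours use the center $S_0$.

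The term $\gamma/T$ appears because a least favorable prior must lie almost exactly on the boundary of the Sobolev ball. It therefore cannot be Gaussian, and a nonlinear estimator profits from this. Expressing such a profit as a minimal Fisher information goes back to Brown [4], Levit [12] and Bickel [3]. Here the information concerns the fluctuations of the energy of the observations, as a function of position and frequency.

Section 2 treats the trend and Section 3 the derivative. The constants are discussed in Section 4, and the technical lemmas are collected in the Appendix.

## 2. Trend Coefficient Estimation

### 2.1. Conditions

Throughout the paper $S_0\in C^k(\mathbb R)$ and
$$0<\delta<-\limsup_{|x|\to\infty}\operatorname{sgn}(x)S_0(x),\qquad |S_0^{(k)}(x)|\le C(1+|x|)^C. \tag{6}$$
Then $f_S+|f_S'|\le Ce^{-c|x|}$ uniformly on $\Sigma_\delta$. An event is *overwhelming* if its complement has probability $O(T^{-p})$ for every $p$. The Bayes risk for the trend under a prior $\pi$ is denoted by $\mathcal R_T(\pi)$. The local time of $X$ is $L_t(x)$, and $f_T^\circ=L_T/T$.

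Put
$$N=\Big(\frac{\pi RT(k+1)(2k+1)}k\Big)^{\frac1{2k+1}},\quad a(u)=\min(|u|^k,1),\quad \ell=1-a,\quad w(x,u)=f_0(x)a(u).$$
Then $N\le CT^{1/3}$, and direct integration gives
$$\rho:=TN^{-2k}R=\frac N{2\pi}\int a\ell,\qquad P_T:=P(k,R)T^{\frac1{2k+1}}=\frac N{2\pi}\int\ell^2+\rho. \tag{7}$$

Let $d\varpi=dx\,du/2\pi$. Let $\mathcal H$ be the space of real functions in $L^2(\varpi)$ that are even in $u$ and vanish for $|u|\ge1$. Its scalar product is $(\cdot,\cdot)$, and $(b\otimes c)h=(c,h)b$. Bounded functions act on $\mathcal H$ by multiplication. A symmetric Hilbert–Schmidt operator $D=\sum d_i\,e_i\otimes e_i$ (with orthonormal $e_i$) satisfying $D\le\ell^2$ has $\sup d_i<1$. For such $D$ set
$$\Phi(D)=2\big\|(I-D)^{-1/2}D\sqrt w\big\|_{HS}^2=2\sum_i\frac{d_i^2}{1-d_i}(we_i,e_i), \tag{8}$$
and define
$$\gamma=\inf\big\{\Phi(D):\ D\text{ symmetric of finite rank},\ D\le\ell^2,\ Dw=\ell^2w\big\}. \tag{9}$$

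Let $\mathcal S$ be the span of the products $\psi(x)m(u)$, where $\psi,m\in C_c^\infty$ and $m$ is even with support in $\{0<|u|<1\}$. We call $D$ *regular* if
$$D=\ell(I-JJ^*)\ell,\quad J=I+\sum_{j=1}^rb_j\otimes c_j,\quad b_j\in\mathcal S,\quad c_j\in\mathcal S+\mathbb R\,\ell w,\quad J^*\ell w=0. \tag{10}$$
By Lemma 5, $\gamma$ is also the infimum of $\Phi$ over regular operators. We fix $b_0\in\mathcal S$ with $(b_0,\ell w)=1$.

On $L^2(\mathbb R)$, with scalar product $\langle\cdot,\cdot\rangle$, a function $\psi(x)$ acts by multiplication. A function $m(u)$ acts as the Fourier multiplier $m(\lambda/N)$, whose convolution kernel we denote by $K_m$. We have
$$\|m\psi-\psi m\|_{HS}^2=\int|K_m(z)|^2\,\|\psi(\cdot+z)-\psi\|^2\,dz. \tag{11}$$
This is $o(N)$ for $m,\psi\in L^2\cap L^\infty$. It is at most $\|m'\|^2\|\psi'\|^2/N$ if also $m',\psi'\in L^2$.

### 2.2. Lower Bound

We deform Pinsker's Gaussian prior so that the Sobolev norm ceases to fluctuate. We then compare the experiment with a Gaussian one and compute the posterior mean by integration by parts.

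**Theorem 1.** *Let (6) hold. For every regular $D$ there are priors $\pi_T$ on $\Sigma_\delta$ such that $T\mathcal R_T(\pi_T)\ge P_T-\Phi(D)+o(1)$. Consequently $\liminf_{T\to\infty}(Tr_T-P_T)\ge-\gamma$.*

*Proof.* **Step 1: quadratic forms.** Let $\mathrm{Op}(h)$ have the kernel $\frac1{2\pi}\int e^{i\lambda(x-y)}h(y,\lambda/N)\,d\lambda$. Then $\mathrm{Op}(\psi m)=m\psi$ and $\|\mathrm{Op}(h)\|^2_{HS}=N\int|h|^2d\varpi$. We say that $H=H_T$ *has symbol* $h$ if $\|H-\mathrm{Op}(h)\|_{HS}=o(\sqrt N)$.

By (11) and the density of sums of products, $H^*$ then has symbol $\bar h$. For the same reason, multiplying $H$ on either side by uniformly bounded $\psi_T(x)$ or $m_T(u)$, converging almost everywhere, multiplies the symbol by the limit.

Let $\zeta,\xi$ be independent white noises on $\mathbb R$. A *polynomial* is a real or Hilbert space valued element of a sum of Wiener chaoses whose order does not depend on $T$. All $L^p$ norms of a polynomial are equivalent, and they dominate those of its gradient $\nabla$ (see [13, Ch. 1]). For polynomials, $O$ and $o$ refer to these norms.

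For $h\in\mathcal H$ and $H=\mathrm{Op}(h)$ put
$$n(h)=\frac{:\!\langle\zeta,H\zeta\rangle\!:}{\sqrt N},\qquad p(h)=\frac{\langle\xi,H\zeta\rangle}{\sqrt N},\qquad q(h)=\frac{:\!\langle\xi,H\xi\rangle\!:}{\sqrt N}.$$
The colons mean that the trace is subtracted, first for operators of finite rank and then by continuity. These three fields are uncorrelated, with limiting covariances $2(h,h')$, $(h,h')$ and $2(h,h')$. They change by $o(1)$ if $H$ is replaced by another real operator with symbol $h$. Moreover,
$$\nabla n(h)=2N^{-1/2}H\zeta+o(1),\quad N^{-1}\langle H\zeta,H'\zeta\rangle=(h,h')+o(1),\quad N^{-1}\langle H\zeta,H'\xi\rangle=o(1).$$
The last two relations are variance computations for symbols in $\mathcal S$, and extend by density.

**Step 2: the prior.** Put
$$\kappa=\frac1{8k+4},\quad \varepsilon_T=N^{-1-\kappa},\quad a_T=\max(a,N^{-1+4\kappa}),\quad \ell_T=1-a_T,\quad v_T=\frac{\ell_T}{a_T},\quad v=\frac\ell a .$$
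Choose a smooth $\chi_0$ on $(0,\infty)$ with $0\le\chi_0(t)\le(1-1/t)_+$, the second inequality being an equality for $t\ge2$. Let
$$\chi=\chi_0(f_0/\varepsilon_T),\qquad\sigma=\chi\sqrt{f_0},\qquad\omega=\chi^4f_0.$$
These functions vanish outside $I_T=\{f_0\ge\varepsilon_T\}$, which for large $T$ is an interval of length $O(\log T)$ containing $0$. The derivatives of $\chi$ up to order $k$ have polynomial majorants independent of $T$. Also,
$$\int(f_0-\omega)\le\int\min(f_0,4\varepsilon_T)=o(1/N),\qquad \int|a_T-a|=o(1/N). \tag{12}$$

Consider the operators $G_1=\sqrt\omega\,\sqrt{a_T\ell_T}$ and $G_2=N^{-k}\partial_x^k\,\sigma\sqrt{v_T}$, and put $Q_i=G_i^*G_i$. By Leibniz's formula, $G_2$ differs from $\sigma\,(iu)^k\sqrt{v_T}$ by $O(N^{-2\kappa})$ in Hilbert–Schmidt norm. Hence both $Q_i$ are uniformly bounded and have symbol $\ell w$.

Furthermore $\operatorname{tr}Q_i=\rho+o(1)$. For $i=1$ this follows from (12). For $i=2$ we expand the power in
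$$\operatorname{tr}Q_2=\frac{N^{-2k}}{4\pi^2}\iint(\lambda+s)^{2k}|\hat\sigma(s)|^2v_T(\lambda/N)\,d\lambda\,ds.$$
The leading term is $\rho+o(1)$, the odd terms vanish, and the others are $O(N^{-1}\sup v_T)=o(1)$.

Let $D$ be as in (10), and put $B_j=\mathrm{Op}(b_j)$. Define
$$\tilde\zeta=\zeta+\frac1{2\sqrt N}\sum_{j=0}^rt_jB_j\zeta,\qquad \phi=\sqrt{v_T}\,\tilde\zeta,\qquad S=S_0+S_1,\quad S_1=\frac{\chi\phi}{\sqrt{Tf_0}}, \tag{13}$$
where $t_j=n(c_j)$ for $j\ge1$. To choose $t_0$, let $\rho'=\rho(1-2\varepsilon_T/R)=\rho+o(1)$, and regard
$$A(t_0)=N^{-1/2}\big(\|G_2\tilde\zeta\|^2-\rho'\big)=\alpha_0+\alpha_1t_0+\alpha_2t_0^2$$
as a function of $t_0$. Expanding the square gives
$$\alpha_0=n(\ell w)+\sum_{j\ge1}n(c_j)(b_j,\ell w)+o(1)=n(J^*\ell w)+o(1)=o(1).$$
Each $\langle\zeta,Q_2B_j\zeta\rangle$ deviates from its mean by $O(\sqrt N)$. Therefore $\mathbb E\alpha_0=O(N^{-1/2})$ and $\alpha_1=d+O(N^{-1/2})$, where $d=N^{-1}\operatorname{tr}(Q_2B_0)\to1$. Clearly $\alpha_2=O(N^{-1/2})$.

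Put $t'=-\alpha_0/d$ and $t_0=t'-A(t')/d$. Then $A(t')=O(N^{-1/2})$ and $A(t_0)=O(N^{-1})$. So $t_0$ is a polynomial in $\zeta$, and
$$t_0=o(1),\qquad \mathbb Et_0=O(N^{-1/2}),\qquad \|G_2\tilde\zeta\|^2=\rho'+O(N^{-1/2}). \tag{14}$$

**Lemma 1.** *For large $T$, on an overwhelming event $\Theta$, we have $S\in\Sigma_\delta$ and $|f_S-f_0|\le\varepsilon_T/2$.*

*Proof.* Let $\theta_1=S_1f_0=\sigma\phi/\sqrt T$. By (14),
$$\|\theta_1^{(k)}\|^2=(R/\rho)\|G_2\tilde\zeta\|^2=R-2\varepsilon_T+O(N^{-3/2}).$$
Put $\Upsilon=N^{1/2-3\kappa/2}$. Let $\Theta$ be the event that $\|\theta_1^{(k)}\|^2\le R-\varepsilon_T$ and that, on $I_T$,
$$|\phi^{(j)}|\le\Upsilon N^{j-k}\sqrt T\ \ (j<k),\qquad|\phi^{(k)}|\le N^{\kappa/4}\sqrt T,\qquad\Big|\int_0^xS_1\Big|\le\frac{\Upsilon N^{-k-1/2}}{\sqrt{f_0(x)}}.$$
We have $v_T\le N^{1-4\kappa}$, $u^{2k}v_T\le1$ and $|\int_0^x1/f_0|\le C/f_0(x)$. Hence, for fixed $x$, the left sides are absolute values of polynomials whose norms are smaller than the right sides by a power of $N$. The $x$-derivatives of these polynomials have norms bounded by a power of $T$. Markov's inequality on a polynomially fine grid shows that $\Theta$ is overwhelming.

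On $\Theta$ we have $|S_1|\le N^{-\kappa}$ and $|\int_0^xS_1|\le1$. The formula for the invariant density shows that $f_1=f_S-f_0$ satisfies, on $\mathbb R$,
$$|f_1|\le C\Upsilon N^{-k-1/2}\sqrt{f_0}=o(\varepsilon_T),\qquad|f_1|\le Cf_0 .$$
The function $\theta=f_1'/2$ equals $\theta_1+S_1f_1+S_0f_1$. Write $\lesssim$ for an inequality up to a factor $C(1+|x|)^C$. For $j\le k$,
$$|\theta_1^{(j)}|\lesssim\Upsilon N^{j-k}\sqrt{f_0},\qquad|S_1^{(j)}|\lesssim\Upsilon N^{j-k}f_0^{-1/2}1_{I_T}\le N^j,\qquad|S_1^{(k)}|\lesssim N^{\kappa/4}f_0^{-1/2}1_{I_T}.$$
Induction on $j$ gives $|\theta^{(j)}|\lesssim\Upsilon N^{j-k}\sqrt{f_0}$. Consequently
$$|(S_1f_1)^{(k)}|\lesssim\big(\Upsilon N^{\kappa/4-k-1/2}+\Upsilon^2N^{-k-1}\big)1_{I_T},\qquad|(S_0f_1)^{(k)}-2S_0\theta^{(k-1)}|\lesssim\Upsilon N^{-3/2}\sqrt{f_0}.$$
Both bounds are $o(\varepsilon_T)$ in $L^2$. Hence $\|\theta^{(k)}-2S_0\theta^{(k-1)}\|^2\le R-\varepsilon_T+o(\varepsilon_T)$. Integrating by parts, the left side equals
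$$\|\theta^{(k)}\|^2+\int(4S_0^2+2S_0')(\theta^{(k-1)})^2=\|\theta^{(k)}\|^2+O(\Upsilon^2N^{-2}).$$
Since $\Upsilon^2N^{-2}=o(\varepsilon_T)$, we get $\|\theta^{(k)}\|^2\le R$. □

We take for $\pi_T$ the law of $S$ given $\Theta$.

**Step 3: comparison with a Gaussian experiment.** We complete the local time by independent noise, an idea of Dalalyan and Reiß [8]. It suffices to consider estimators with $|\bar S-S_0|\le\delta$. On $\Theta$ we have $f_S\ge\chi f_0$, so
$$T\|(\bar S-S)f_S\|^2\ge\|\sqrt\omega(\bar\phi-\phi)\|^2,\qquad\text{where }\bar\phi=\sqrt{Tf_0}\,(\bar S-S_0)/\chi\text{ on }\{\chi>0\}.$$
Let $\mathbf Q_S$ be the law of (1) with initial density proportional to $\chi f_0$. By (12), $\mathbf P_S\ge(1-o(1/N))\mathbf Q_S$ on $\Theta$. Since $P_T=O(N)$, it is enough to prove the bound under $\mathbf Q_S$.

Let $\lambda_t=\chi^2L_t/(Tf_0)$ and $\tau=T\wedge\inf\{t:\max_x\lambda_t(x)\ge1\}$. If $f^\circ_T\le f_0+\varepsilon_T$ on $I_T$, then $\tau=T$. By Lemmas 1 and 6 this event is overwhelming, uniformly on $\Theta$. The loss has polynomially bounded moments. At a cost $o(1)$ we may therefore replace $\bar\phi$ by $\bar\phi\,1_{\{\tau=T\}}$ and remove the conditioning on $\Theta$.

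Besides $X^\tau$, give the statistician $y'=\sqrt{1-\lambda_\tau}\,\phi+\xi'$ on $I_T$, where $\xi'$ is an independent white noise. By Girsanov's theorem and the occupation formula, the likelihood ratio of any continuous $\phi$ against $0$ is $\exp\{y(\phi)-\frac12\int_{I_T}\phi^2\}$, where
$$y(\psi)=\int_0^\tau\frac{\chi\psi}{\sqrt{Tf_0}}(X_t)\,\big(dX_t-S_0(X_t)dt\big)+\langle\sqrt{1-\lambda_\tau}\,\psi,y'\rangle .$$
All these ratios have expectation one, so $y$ is a white noise when $\phi=0$. Thus $y$ is sufficient and is distributed as $\phi$ plus a white noise on $I_T$.

Observing $y=\phi+\xi$ on the whole line can only lower the Bayes risk. Hence
$$T\mathcal R_T(\pi_T)\ge\mathbb E\|U_0\|^2-\mathbb E\|\mathbb E[U_0|y]\|^2+o(1),\qquad U_0=\sqrt\omega(\ell_Ty-\phi)=\sqrt\omega\,\ell_T\xi-G_1\tilde\zeta. \tag{15}$$

For $Q=Q_1-Q_2$ we have
$$\mathbb E\|G_1\tilde\zeta\|^2-\mathbb E\|G_2\tilde\zeta\|^2=\operatorname{tr}Q+\frac1{\sqrt N}\sum_j\mathbb E\,t_j\langle\zeta,QB_j\zeta\rangle+\frac1{4N}\sum_{i,j}\mathbb E\,t_it_j\langle B_i\zeta,QB_j\zeta\rangle .$$
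This is $o(1)$, because $\operatorname{tr}Q=o(1)$, $\|Q\|_{HS}=o(\sqrt N)$, $\operatorname{tr}(QB_j)=o(N)$ and $\mathbb Et_j=O(N^{-1/2})$. Now (7), (12) and (14) give $\mathbb E\|U_0\|^2=P_T+o(1)$.

**Step 4: the posterior mean.** The remaining term of (15) is given by the next lemma.

**Lemma 2.** $\mathbb E\|\mathbb E[U_0|y]\|^2\to\Phi(D)$.

*Proof.* Write $\Psi\simeq\Psi'$ if $\mathbb E[\Psi-\Psi'|y]\to0$ in mean square. By Hölder's inequality, this relation between polynomials of size $O(1)$ survives multiplication by a $y$-measurable polynomial of size $O(1)$.

For large $T$ we have $A_j:=\sqrt{v_T}B_j=\mathrm{Op}(\sqrt v\,b_j)$. The derivative of $\phi$ with respect to $\zeta$ is $\sqrt{v_T}+\mathcal E$, where
$$\mathcal E=\frac1{2\sqrt N}\sum_{j\ge0}\big(t_jA_j+A_j\zeta\otimes\nabla t_j\big),\qquad\|\mathcal E\|_{HS}=O(1).$$
By Step 1 and (14),
$$\mathcal E^*\xi=\frac1{\sqrt N}\sum_{j\ge1}\Big(\tfrac12n(c_j)A_j^*\xi+p(\sqrt v\,b_j)\,\mathrm{Op}(c_j)\zeta\Big)+o(1). \tag{16}$$
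Put $s=\zeta-\sqrt{v_T}\,\xi-\mathcal E^*\xi$. For a real polynomial $\Psi$ and $\psi\in L^2$,
$$\mathbb E[\Psi\langle s,\psi\rangle|y]=\mathbb E\big[\langle\nabla_\zeta\Psi,\psi\rangle-\langle\nabla_\xi\Psi,(\sqrt{v_T}+\mathcal E)\psi\rangle\,\big|\,y\big]. \tag{17}$$
Indeed, multiply by a smooth cylindrical function of $y$. Integrate by parts in $\zeta$ in the direction $\psi$ and, given $\zeta$, in $\xi$ in the direction $(\sqrt{v_T}+\mathcal E)\psi$. The two derivatives of the function of $y$ cancel.

Introduce the independent white noises $\xi_+=\sqrt{\ell_T}\,\zeta+\sqrt{a_T}\,\xi$ and $\xi_-=\sqrt{a_T}\,\zeta-\sqrt{\ell_T}\,\xi$. Let $h\in\mathcal S$ and $H=\mathrm{Op}(h)$, so that $\sqrt{v_T}H$ is uniformly bounded. We apply (17) with $\psi=H\psi_i$, where $(\psi_i)$ is an orthonormal basis of $L^2$, in three ways.

First, for $\Psi=O(1)$ we get $\mathbb E[\Psi H^*s|y]=O(1)$. Since $\zeta-\sqrt{v_T}\xi=a_T^{-1/2}\xi_-$, it follows by density that
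$$\Psi N^{-1/2}\mathrm{Op}(h)\,\xi_-\simeq0\qquad\text{for all }h\in\mathcal H. \tag{18}$$

Second, take $\Psi=\langle\zeta,\psi_i\rangle$, sum over $i$ and divide by $\sqrt N$. By (16),
$$n(h)\simeq p(\sqrt v\,h)+N^{-1/2}\langle\mathcal E^*\xi,H\zeta\rangle=p(\sqrt v\,Jh)+o(1).$$

Third, do the same with $\Psi=\langle\xi,\psi_i\rangle$. Since $\mathcal E$ is independent of $\xi$, we have $\langle\xi,\mathcal EH\xi\rangle-\operatorname{tr}(\mathcal EH)=O(1)$. Hence $p(h)\simeq q(\sqrt v\,h)$.

By density, for all $h\in\mathcal H_0=\{h:h/a\in\mathcal H\}$,
$$p(h)\simeq q(\sqrt v\,h),\qquad n(h)\simeq q(vJh). \tag{19}$$
The space $\mathcal H_0$ contains the $b_j$, the $c_j$ and the range of $D$. It is invariant under $J$, $J^*$ and $(I-D)^{-1}$.

We have $\sqrt{a_T}\,y=\xi_++\sqrt{\ell_T}(\tilde\zeta-\zeta)$. So the statistic $z(h)=N^{-1/2}:\!\langle\sqrt{a_T}\,y,\mathrm{Op}(h)\sqrt{a_T}\,y\rangle\!:$ satisfies
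$$z(h)=n(J^*\ell h)+2p(\sqrt{a\ell}\,h)+q(ah)+o(1).$$
Since $\ell JJ^*\ell+2a\ell+a^2=I-D$, Step 1 and (19) give, on $\mathcal H_0$,
$$\mathbb E\,z(h)z(h')\to2(h,(I-D)h'),\qquad z(h)\simeq q\big(a^{-1}(I-D)h\big).$$
In particular,
$$n(c_j)\simeq z\big((I-D)^{-1}\ell Jc_j\big),\qquad p(\sqrt v\,b_j)\simeq z\big((I-D)^{-1}\ell b_j\big). \tag{20}$$

Now $U_0=-G_1(s+\mathcal E^*\xi+\tilde\zeta-\zeta)$, and $\mathbb E[G_1s|y]=0$ by (17). Insert (13) and (16), express $\zeta,\xi$ through $\xi_\pm$, and discard $\xi_-$ by (18). This yields
$$U_0\simeq-\frac1{\sqrt N}\sum_{j\ge1}\Big(n(c_j)\,\mathrm{Op}(\sqrt w\,\ell b_j)+p(\sqrt v\,b_j)\,\mathrm{Op}(\sqrt w\,\ell c_j)\Big)\xi_+ .$$
Replacing $\xi_+$ by $\sqrt{a_T}\,y$ changes this by $o(1)$, so we may substitute (20). Observe that
$$\sum_j(\ell b_j\otimes\ell Jc_j+\ell c_j\otimes\ell b_j)=\ell(JJ^*-I)\ell=-\sum_id_i\,e_i\otimes e_i.$$
By bilinearity,
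$$\mathbb E[U_0|y]=\frac1{\sqrt N}\sum_i\frac{d_i}{1-d_i}\,z(e_i)\,\mathrm{Op}(\sqrt w\,e_i)\,\xi_++o(1).$$
As $\mathbb E\,z(e_i)z(e_j)\to2(1-d_i)1_{\{i=j\}}$, the mean square norm tends to (8). □

Lemma 2 and (15) prove the first assertion of the theorem. Lemma 5 gives the second. □

### 2.3. Second Order Efficient Estimator

For $S\in\Sigma_\delta$ write $f=f_S$ and
$$\theta=\tfrac12(f'-f_0'),\qquad\eta=\sqrt T(f_T^\circ-f),\qquad M(\psi)=T^{-1/2}\int_0^T\psi(X_t)\,dW_t .$$
The observed field $Y(\psi)=T^{-1/2}\int_0^T\psi(X_t)\,dX_t-\sqrt T\int\psi S_0f_0$ equals $\sqrt T\theta+S\eta+M$. Put
$$\mathsf b=\sqrt T\,a\theta,\qquad U=\ell M-\mathsf b-a(S\eta).$$
The Sobolev constraint says that
$$\rho-\|\mathsf b\|^2\ge\langle\mathsf b,(u^{2k}-1)_+\mathsf b\rangle\ge0. \tag{21}$$

For an $L^2$-valued statistic $\Delta$ let $\vartheta^\Delta=f_0'+2T^{-1/2}(\ell Y+\Delta)$. Let $S^\Delta(x)$ be the point of $[S_0(x)-\delta,S_0(x)+\delta]$ nearest to $\vartheta^\Delta(x)/(2f_T^\circ(x))$, with $S^\Delta=S_0$ where $f^\circ_T=0$. Then
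$$\tfrac12\sqrt T(\vartheta^\Delta-f')=U+S\eta+\Delta,\qquad\sqrt T\,|S^\Delta-S|\,f_T^\circ\le|U+\Delta|. \tag{22}$$

Below, $\pi_T$ are arbitrary priors on $\Sigma_\delta$, and $\mathbb E$ is the joint expectation. We put
$$\bar U=\mathbb E[U|X^T],\qquad\mathcal G_T=\mathbb E(\rho-\|\mathsf b\|^2)+\mathbb E\|\bar U\|^2 .$$
The field $\xi_S$ is the Gaussian approximation of $M$ from Lemma 8.

**Lemma 3.** *For every fixed $\Lambda>0$, we have $T\mathcal R_T(\pi_T)\le P_T-\min(\mathcal G_T,\Lambda)+o(1)$.*

*Proof.* We first show that, if $\mathbb E\|\Delta\|^2\le\Lambda$, then
$$T\,\mathbb E\|(S^\Delta-S)f\|^2\le\mathbb E\|U+\Delta\|^2+o(1). \tag{23}$$
Let $\nu=f_T^\circ/f-1$ and $A=\{x:f(x)\ge T^{-21/40}\}\subset[-C\log T,C\log T]$. By Lemma 6, for $x\in A$ and all $p\ge2$,
$$(\mathbf E_S|\nu(x)|^p)^{2/p}\le CT^{-39/40}/f(x)\le CT^{-9/20}.$$
So $\{|\nu(x)|\le T^{-1/5}\}$ is overwhelming. Since $|S^\Delta-S|\le2\delta$ and $T\int_{A^c}f^2\to0$, only the random set $A'=\{x\in A:|\nu(x)|\le T^{-1/5}\}$ matters in (23).

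On $A'$, by (22), the integrand is at most $(U+\Delta)^2(1-2\nu+CT^{-2/5})$. We have $\mathbb E\|U+\Delta\|^2=O(N)$ and $NT^{-2/5}\to0$. It therefore remains to show that $\mathbb E\int(U+\Delta)^2\bar\nu\to0$, where $\bar\nu=\nu1_{A'}$.

By Lemmas 7 and 8, $U+\Delta=-\mathsf b+\ell\xi_S+U'$ with $\mathbb E\|U'\|^2=O(1)$. The term $\mathbb E\int\mathsf b^2\bar\nu$ is negligible because $\mathbf E_S\nu=0$. By the Cauchy–Schwarz inequality, it suffices to prove that $\mathbb E\|(\ell\xi_S+U')\bar\nu\|^2=o(1/N)$.

The part with $U'$ is $O(T^{-2/5})$. Since $|K_\ell(z)|\le CN/(1+N^2z^2)$ and $|f'|\le C$, the Gaussian variable $\ell\xi_S(x)$ has variance $K_\ell^2*f(x)\le C(Nf(x)+1)$. Hence
$$\mathbf E_S\|\bar\nu\,\ell\xi_S\|^2\le C(NT^{-39/40}+T^{-9/20})\log T=o(1/N).$$
This proves (23).

Now take $\Delta=-t\bar U$ with $t=\min(1,\Lambda/\mathbb E\|\bar U\|^2)$. Then $\mathbb E\|U+\Delta\|^2\le\mathbb E\|U\|^2-\min(\mathbb E\|\bar U\|^2,\Lambda)$, and Lemma 7 completes the proof. □

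The next lemma shows that no prior can avoid the gain $\gamma$.

**Lemma 4.** *Suppose that $\mathcal G_T$ is bounded along a sequence $T\to\infty$. Then, along this sequence:*

*(a) $\|f'-f_0'\|$, $\sup|f-f_0|$ and $\int|f-f_0|$ tend to zero in probability;*

*(b) $\liminf\mathbb E\|(I-\Pi)\bar U\|^2\ge\gamma$ for every fixed orthogonal projection $\Pi$ of finite rank in $L^2(\mathbb R)$.*

*Proof.* Let $\mathcal S'\supset\mathcal S$ be the span of the products $\psi(x)m(u)$, where $\psi\in C_c^\infty$ or $\psi=1$, and $m\in C_c^\infty(-2,2)$ is even. Fix an even $m_0\in C_c^\infty$ equal to $1$ on $[-2,2]$. To $h=\psi m$ associate $H=\frac12m_0(\psi m+m\psi)m_0$, and extend linearly. Define
$$Z(h)=\frac{\langle aY,HaY\rangle-N\int f_T^\circ ah\,d\varpi}{\sqrt N},\qquad V(h)=-\frac{\langle U,HaY\rangle}{\sqrt N},$$
$$\mu(h)=\frac{\langle\mathsf b,H\mathsf b\rangle-N\int fa\ell h\,d\varpi}{\sqrt N}.$$
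Here $Z$ is a statistic and $\mu$ is a function of $S$.

By Lemmas 7 and 8, $U=\ell\xi_S-\mathsf b+o(1)$ and $m_0aY=m_0(\mathsf b+a\xi_S)+o(1)$ in mean square. By (11), commuting $f$ or $\psi$ with any multiplier that occurs here costs $O(N^{-1/2})$ in Hilbert–Schmidt norm (for $a$, use $a=1-\ell$). So the means of $\langle a\xi_S,Ha\xi_S\rangle$ and $\langle\ell\xi_S,Ha\xi_S\rangle$ are $N\int fa^2h\,d\varpi+O(1)$ and $N\int fa\ell h\,d\varpi+O(1)$. Thus, up to terms that tend to zero in $L^1$ uniformly in $S$,
$$\begin{aligned}(Z-\mu)(h)&=N^{-1/2}\big(2\langle H\mathsf b,a\xi_S\rangle\,+:\!\langle a\xi_S,Ha\xi_S\rangle\!:\big),\\(V-\mu)(h)&=N^{-1/2}\big(\langle H\mathsf b,(a-\ell)\xi_S\rangle\,-:\!\langle\ell\xi_S,Ha\xi_S\rangle\!:\big),\end{aligned} \tag{24}$$
where the colons denote centering. Given $S$, the right sides have mean zero and uniformly bounded moments of every order.

*Tightness.* Every statistic $\Delta$ satisfies
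$$-2\,\mathbb E\langle U,\Delta\rangle-\mathbb E\|\Delta\|^2\le\mathbb E\|\bar U\|^2. \tag{25}$$
Take $\Delta=\operatorname{sgn}(Z(h))N^{-1/2}HaY$. By (24), it follows that $\mathbb E|Z(h)|$, and hence $\mathbb E|\mu(h)|$, is bounded. In particular,
$$N^{-1}\langle\mathsf b,H\mathsf b\rangle-\int fa\ell h\,d\varpi\to0\quad\text{in }L^1. \tag{26}$$

Apply (26) to $h=m(u)$, where $0\le m\le1$, $m=1$ near $0$, and the support of $m$ is arbitrarily small. We obtain $\mathbb E\int_{|\lambda|\le\Lambda}\lambda^{2k}|\hat\theta|^2\,d\lambda\to0$ for each $\Lambda$. Since $|\hat\theta(\lambda)|\le|\lambda|$ and $\|\theta^{(k)}\|^2\le R$, we get $\mathbb E\|\theta\|^2\to0$. Together with the uniform exponential tails, this proves (a).

By (a), (26) and uniform approximation,
$$N^{-1}\langle\mathsf b,\psi m\mathsf b\rangle\to\int w\ell\,\psi m\,d\varpi\quad\text{in }L^1 \tag{27}$$
whenever $\psi$ is constant, or continuous and vanishing at infinity, and $m\in C_c(-2,2)$ is even. Commuting factors by (11), we also get $N^{-1}\langle HaY,H'aY\rangle\to\int whh'\,d\varpi$ in $L^1$.

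*The limit fields.* Let $\mathcal K$ be the space of functions on $\mathbb R\times(-2,2)$, even in $u$, with $\int wh^2d\varpi<\infty$. Choose a subspace of $\mathcal S'$ of countable dimension which is dense in $\mathcal K$. We require it to contain a $\mathcal K$-dense subset of $\mathcal S$, and functions $m_i(u)\downarrow1_{[-1,1]}$ with values in $[0,1]$, each equal to $1$ near $[-1,1]$.

Pass to a subsequence along which $\mathbb E\|(I-\Pi)\bar U\|^2$ tends to its lower limit $\Lambda_1$ and the finite dimensional laws of $(\mu,Z,V)$ on this subspace converge. We keep the same letters for the limits.

By (24), the limit fields $Z-\mu$ and $V-\mu$ have mean zero given $\mu$. Computing the Gaussian covariances in (24) with the help of (11), (27) and (a) gives
$$\begin{aligned}\mathbb E\,(Z-\mu)(h)(Z-\mu)(h')&=\textstyle\int f_0^2(4a^3\ell+2a^4)hh'\,d\varpi=2\int w^2(1-\ell^2)hh'\,d\varpi,\\ \mathbb E\,(Z-\mu)(h)(V-\mu)(h')&=\textstyle\int f_0^2\big(2a^2\ell(a-\ell)-2a^3\ell\big)hh'\,d\varpi=-2\int w^2\ell^2hh'\,d\varpi,\\ \mathbb E\,(V-Z)(h)^2&=\textstyle\int f_0w(\ell+2a)h^2\,d\varpi .\end{aligned} \tag{28}$$

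In (25) take $\Delta=N^{-1/2}\sum_j\alpha_jH_jaY$. Here the $\alpha_j$ are continuous compactly supported functions of finitely many values of $Z$, including all the $Z(h_j)$. The products $\alpha_jV(h_j)$ are uniformly integrable by (24). So in the limit
$$2\sum_j\mathbb E\,\alpha_jV(h_j)-\sum_{i,j}\mathbb E\,\alpha_i\alpha_j\int wh_ih_j\,d\varpi\le C. \tag{29}$$
If all $h_j\in\mathcal S$, then $H_j\to0$ strongly and $\mathbb E\|\Pi\Delta\|^2\to0$. In this case (29) holds with $\Lambda_1$ in place of $C$.

Apply (29) with a single $h$ to the multiples of $\alpha=Z(h)\chi_1(Z(h))$, where $0\le\chi_1\le1$ is a cutoff. Since $\alpha Z(h)\ge\alpha^2$, we get
$$\|\alpha\|_{L^2}\le\|(V-Z)(h)\|_{L^2}+\Big(C\int wh^2d\varpi\Big)^{1/2}.$$
Let $\chi_1\uparrow1$. By (28), the fields $Z$, $V$ and $\mu$ extend to bounded linear maps from $\mathcal K$ to $L^2$. Inequality (29) with $\Lambda_1$ then extends to all square integrable $Z$-measurable $\alpha_j$ and all $h_j\in\mathcal K$ vanishing for $|u|>1$.

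Before the passage to the limit, (7) and (21) give $\sqrt N|\mu(m_i)|=\rho-\langle\mathsf b,m_i\mathsf b\rangle\le C_i(\rho-\|\mathsf b\|^2)$, which has bounded mean. Hence $\mu(m_i)=0$ in the limit, and
$$\mu(1_{\{|u|\le1\}})=0. \tag{30}$$

*Identification of the gain.* Let $E=E_i=\{|x|\le i,\ 1/i\le|u|\le1-1/i\}$, and let $\mathcal H_E\subset\mathcal H$ consist of the functions supported in $E$. Define a bounded symmetric operator $D_E\le\ell^2$, equal to zero on $\mathcal H_E^\perp$, by
$$(h,D_Eh')=(h,\ell^2h')-\tfrac12\mathbb E\,\mu(h/w)\mu(h'/w),\qquad h,h'\in\mathcal H_E.$$
The operator $I-D_E$ has a bounded inverse. By (28), on $\mathcal H_E$,
$$\mathbb E\,Z(h/w)Z(h'/w)=2(h,(I-D_E)h'),\qquad\mathbb E\,Z(h/w)V(h'/w)=-2(h,D_Eh').$$
For a finite orthonormal system $(e_j)$ in $\mathcal H_E$, take in (29)
$$h_j=e_j/\sqrt w,\qquad\alpha_j=-Z\big(w^{-1}(I-D_E)^{-1}D_E\sqrt w\,e_j\big).$$
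We obtain $2\sum_j\|(I-D_E)^{-1/2}D_E\sqrt w\,e_j\|_{\mathcal H}^2\le\Lambda_1$. Thus $D_E$ is Hilbert–Schmidt and $\Phi(D_E)\le\Lambda_1$. Finally, by (30),
$$(w,(\ell^2-D_E)w)=\tfrac12\mathbb E\,\mu(1_E)^2+\int_{E^c}\ell^2w^2d\varpi\to0\qquad(i\to\infty).$$
Lemma 5 gives $\Lambda_1\ge\gamma$. □

**Definition 1.** An estimator of $S$ is *second order efficient* if its maximal risk over $\Sigma_\delta$ has the expansion on the right side of (3).

**Theorem 2.** *Let (6) hold. Then $Tr_T-P_T\to-\gamma$. That is, (3) holds and a second order efficient estimator exists.*

*Proof.* The laws $\mathbf P_S$, $S\in\Sigma_\delta$, are equivalent. The differences $\bar S-S_0$ bounded by $\delta$ form a convex weak-$*$ compact subset of $L^\infty(\mathbf P_{S_0}\otimes dx)$. On it every risk is convex and lower semicontinuous.

For a function that is convex and lower semicontinuous on a compact convex set and concave in its second argument, the minimum and the supremum commute [9]. Hence a minimax estimator exists, and $r_T=\sup_\pi\mathcal R_T(\pi)$ over finitely supported priors.

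Choose $\pi_T$ with $\mathcal R_T(\pi_T)\ge r_T-T^{-2}$. Lemma 4 with $\Pi=0$ gives $\liminf\mathcal G_T\ge\gamma$. Lemma 3 then gives $\limsup(Tr_T-P_T)\le-\gamma$. Theorem 1 supplies the opposite inequality. □

## 3. Estimation of the Derivative of the Invariant Density

Let $\tilde{\mathcal R}_T(\pi)$ be the Bayes risk for $f_S'$, and put $\overline{S\eta}=\mathbb E[S\eta|X^T]$. By (22) and Lemma 7,
$$\tfrac14T\tilde{\mathcal R}_T(\pi_T)=P_T+\mathbb E\,\Xi(S)-\mathbb E(\rho-\|\mathsf b\|^2)-\mathbb E\|\bar U+\overline{S\eta}\|^2+o(1). \tag{31}$$
Both $\Xi(S)$ and $\mathbf E_S\|S\eta\|^2$ are bounded on $\Sigma_\delta$.

Let $\mathcal T_S$ be the kernel of Lemma 7. Given $\varepsilon>0$, choose finitely many $\psi_i,\tilde\psi_i\in C_c^\infty$ with
$$\iint\Big(\mathcal T_{S_0}(x,y)-\sum_i\tilde\psi_i(x)\psi_i(y)\Big)^2f_0(y)\,dx\,dy\le\varepsilon^2,$$
and let $\Pi$ be the projection onto the span of all these functions.

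Suppose that $\mathcal G_T$ is bounded. By Lemma 4(a) and the tail estimate of Lemma 7, $\mathcal T_S\sqrt{f_S(y)}\to\mathcal T_{S_0}\sqrt{f_0(y)}$ in $L^2(\mathbb R^2)$, boundedly and in probability. Therefore
$$\mathbb E\,\Xi(S)\to\Xi(S_0),\qquad\limsup\mathbb E\Big\|S\eta-\sum_i\tilde\psi_iM(\psi_i)\Big\|^2\le\varepsilon^2. \tag{32}$$

### 3.1. Lower Bound

**Theorem 3.** *Let (6) hold. Then $\liminf_{T\to\infty}(T\tilde r_T/4-P_T)\ge\Xi(S_0)-\gamma$.*

*Proof.* Fix $\varepsilon'>0$. By Theorem 1 and Lemmas 3 and 5, there are priors with $\limsup\mathcal G_T\le\gamma+\varepsilon'$. By Lemma 4(b), they satisfy $\limsup\mathbb E\|\Pi\bar U\|^2\le\varepsilon'$.

Let $\psi=\psi_i$. Since $\|a\psi\|\to0$, we have in mean square
$$Y(a\psi)=\langle\mathsf b,\psi\rangle+o(1),\qquad\langle\bar U,\psi\rangle=\mathbb E[M(\psi)|X^T]-Y(a\psi)+o(1).$$
The two terms on the right of the last relation are asymptotically orthogonal. Indeed, their scalar product is $\mathbb E\,M(\psi)Y(a\psi)=\mathbb E\,M(\psi)\langle\mathsf b,\psi\rangle+o(1)=o(1)$. Hence
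$$\limsup\mathbb E\big(\mathbb E[M(\psi)|X^T]\big)^2\le\varepsilon'\|\psi\|^2.$$
By (32), $\limsup(\mathbb E\|\overline{S\eta}\|^2)^{1/2}\le\varepsilon+C_\varepsilon\sqrt{\varepsilon'}$. So the sum of the two terms subtracted in (31) has upper limit at most $(\sqrt{\gamma+\varepsilon'}+\varepsilon+C_\varepsilon\sqrt{\varepsilon'})^2$. Let $\varepsilon'\to0$ and then $\varepsilon\to0$. □

### 3.2. Attainment of the Bound

**Theorem 4.** *Let (6) hold. Then the expansion (4) is valid.*

*Proof.* Estimators may be truncated at the majorant $Ce^{-c|x|}$ of $|f_S'|$. As in Theorem 2, there are then priors with $\tilde{\mathcal R}_T(\pi_T)\ge\tilde r_T-T^{-2}$. For these priors $\mathcal G_T$ is bounded, by (31) and Theorem 3.

From (32) we get $\limsup\mathbb E\|(I-\Pi)\overline{S\eta}\|^2\le\varepsilon^2$. Lemma 4(b) then gives
$$\liminf\big(\mathbb E\|\bar U+\overline{S\eta}\|^2\big)^{1/2}\ge\sqrt\gamma-\varepsilon.$$
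Since $\varepsilon$ is arbitrary, (31) and (32) yield $\limsup(T\tilde r_T/4-P_T)\le\Xi(S_0)-\gamma$. Theorem 3 completes the proof. □

## 4. Concluding Remarks

**4.1. The size of $\gamma$.** Let $\beta_{ij}=\int_0^1u^{ik}(1-u^k)^jdu$. Then
$$\frac{2\beta_{34}}{\beta_{20}-\beta_{22}}\le\gamma\,\frac{\int f_0^2}{\int f_0^3}\le\frac{2\beta_{34}\beta_{24}}{\beta_{22}(\beta_{22}-\beta_{24})}.$$
For the left inequality, note that $(I-D)^{-1}\ge w\otimes w/(w,(I-D)w)$. So every $D$ in (9) satisfies $\Phi(D)\ge2\int w^3\ell^4d\varpi/(w,(1-\ell^2)w)$. For the right inequality, take $D=\ell^2w\otimes\ell^2w/(w,\ell^2w)$. When $k=1$ the two bounds are $1/42$ and $3/35$.

In particular $\gamma>0$. Under (6), the risk $r_T$ is thus strictly below Pinsker's expression for all large $T$.

**4.2. The sign of the second term for the derivative.** For $S_0(x)=-\frac12\tanh(x/2)$ we have $f_0=F(1-F)$, where $F=F_{S_0}$. Hence
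$$\Xi(S_0)=\int_0^1(1-2t)^2\big(t^2+(1-t)^2\big)dt-\frac13=-\frac1{15},$$
and the second term of (4) is negative.

For the double well trend $S_0(x)=c(x-x^3)$, the part of the double integral (5) over $x\in[\frac12,2]$, $y\in[0,\frac14]$ grows exponentially as $c\to\infty$. On the other hand, $\gamma+\int f_0^2\le C\sup f_0=O(\sqrt c)$. For large $c$ the second term of (4) is therefore positive, while that of (3) remains negative.

**4.3. Explicit estimators.** Apply (23) and Lemma 7 to one-point priors. They show that the explicit estimator $S^\Delta$ with $\Delta=0$ has maximal risk at most $P(k,R)T^{-2k/(2k+1)}+o(1/T)$. The estimator that gains the further $\gamma/T$ comes from the minimax theorem, and we do not have a formula for it. Both estimators depend on $k$, $R$, $S_0$ and $\delta$.

## 5. Appendix

In scalar products of $\mathcal H$, the function $w$ is understood to be restricted to $|u|<1$.

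**Lemma 5.** *The number $\gamma$ is the infimum of $\Phi$ over regular operators. If $D_i\le\ell^2$ are symmetric Hilbert–Schmidt operators with $(w,(\ell^2-D_i)w)\to0$, then $\liminf\Phi(D_i)\ge\gamma$.*

*Proof.* Regular operators are admissible in (9). So both assertions follow if, for any such sequence with $\Phi(D_i)$ bounded, we find regular $D_i'$ with $\Phi(D_i')-\Phi(D_i)\to0$.

The functional $\Phi$ is continuous in Hilbert–Schmidt norm. We may therefore replace $D_i$ by $1_ED_i1_E$, with a large set $E$ as in Lemma 4. Then $(I-\ell^{-1}D_i\ell^{-1})^{1/2}-I$ is Hilbert–Schmidt, and we approximate it by elements of $\mathcal S\otimes\mathcal S$. So we may assume that
$$D_i=\ell(I-J_iJ_i^*)\ell,\qquad J_i-I\in\mathcal S\otimes\mathcal S,\qquad\varepsilon_i=\|J_i^*\ell w\|_{\mathcal H}\to0.$$
The operator $J_i'=J_i-b_0\otimes J_i^*\ell w$ defines a regular $D_i'$.

Put $\mathcal C=I-D_i$, $\mathcal C'=I-D_i'$ and $\Gamma=\ell^2-D_i$, so that $\mathcal C=1-\ell^2+\Gamma$. Then $\Phi(D_i)=2\operatorname{tr}\big(w(\mathcal C+\mathcal C^{-1}-2I)\big)$, and
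$$\mathcal C'-\mathcal C=-\ell b_0\otimes\Gamma w-\Gamma w\otimes\ell b_0+\varepsilon_i^2\,\ell b_0\otimes\ell b_0 .$$
Since $0\le\Gamma\le\mathcal C$, we have $\|\mathcal C^{-1/2}\Gamma w\|\le\varepsilon_i$. Since $\mathcal C\ge1-\ell^2\ge a$, the vector $\mathcal C^{-1/2}\ell b_0$ and the operator $\mathcal C^{-1/2}\sqrt w$ are bounded uniformly in $i$. Also $\|\mathcal C^{1/2}\sqrt w\|^2\le2\sup w+\Phi(D_i)$.

It follows that $\mathcal Q=\mathcal C^{-1/2}(\mathcal C'-\mathcal C)\mathcal C^{-1/2}$ has trace norm $O(\varepsilon_i)$. Now
$$\mathcal C'-\mathcal C=\mathcal C^{1/2}\mathcal Q\,\mathcal C^{1/2},\qquad\mathcal C'^{-1}-\mathcal C^{-1}=\mathcal C^{-1/2}\big((I+\mathcal Q)^{-1}-I\big)\mathcal C^{-1/2}.$$
Therefore $\Phi(D_i')-\Phi(D_i)=O(\varepsilon_i)$. □

The remaining estimates are uniform in $S\in\Sigma_\delta$. We write $f=f_S$ and $F=F_S$, and $|\cdot|_p$ for the norm of $L^p(\mathbf P_S)$, $p\ge2$. The Itô–Tanaka formula gives the representation (Lemma 5 of [6])
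$$\eta(x)=T^{-1/2}\int_{X_0}^{X_T}g(x,y)\,dy-M(g(x,\cdot)),\qquad g(x,y)=2f(x)\frac{1_{\{y>x\}}-F(y)}{f(y)}. \tag{33}$$

**Lemma 6.** *We have $\mathbf E_S\eta=0$ and, with constants depending on $p$,*
$$|\eta(x)|_p\le Ce^{-c|x|},\qquad|\eta(x)|_p^2\le C\big((1+|x|)f(x)+T^{-1/2}\big).$$
*For all $\Lambda,\varepsilon>0$, the event $\{\sup_{|x|\le\Lambda\log T}|\eta(x)|\le T^\varepsilon\}$ is overwhelming.*

*Proof.* The mean is zero by stationarity. By (6) there is $x_0>0$ such that $f$ is monotone on each component of $\{|x|\ge x_0\}$. Moreover $1-F\le Cf$ on $[-x_0,\infty)$ and $F\le Cf$ on $(-\infty,x_0]$. Hence $|g|\le C$. Also
$$\int|g(x,y)|f(y)\,dy=2f(x)\,\mathbf E_S|X_0-x|\le C(1+|x|)f(x).$$
The same bound holds for $\mathbf E_S|\int_0^{X_0}g(x,y)dy|$, and this integral is at most $C|X_0|$ in absolute value. By Hölder's inequality, the first term of (33) has $L^p$ norm at most $CT^{-1/2}e^{-c|x|}$.

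The Burkholder–Davis–Gundy and Jensen inequalities now give the first estimate, as in [6]. The bracket of the martingale term is $\int g^2(x,y)(f(y)+T^{-1/2}\eta(y))\,dy$, so the first estimate implies the second.

Tanaka's formula and the first estimate give $|\eta(x)-\eta(x')|_p\le C\sqrt T|x-x'|^{1/2}$ for $|x-x'|\le1$. By Kolmogorov's criterion, the Hölder seminorm of order $1/4$ on a unit interval is $O(\sqrt T)$ in every $L^p$. Markov's inequality on a grid of step $T^{-2}$ gives the last assertion. □

**Lemma 7.** *Let $\mathcal T_S(x,y)=-f'(x)(1_{\{y>x\}}-F(y))/f(y)$. The integral $\iint\mathcal T_S^2f(y)\,dx\,dy$ is bounded, and its part over $|y|>\Lambda$ tends to zero as $\Lambda\to\infty$. As an element of $L^2(\mathbb R)$, $S\eta$ differs from $x\mapsto M(\mathcal T_S(x,\cdot))$ by $O(T^{-1/2})$ in quadratic mean. Moreover,*
$$\mathbf E_S\|a(S\eta)\|^2\to0,\qquad\mathbf E_S\|U\|^2=P_T-(\rho-\|\mathsf b\|^2)+o(1),$$
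$$\mathbf E_S\|U+S\eta\|^2=\mathbf E_S\|U\|^2+\Xi(S)+o(1).$$

*Proof.* We have $\mathcal T_S=-S(x)g(x,y)$. Since $g$ is bounded, $\mathcal T_S^2f(y)\le CS^2(x)f(x)|1_{\{y>x\}}-F(y)|$. This gives the assertions about the integral. The approximation of $S\eta$ follows from (33) and the proof of Lemma 6.

The functions $f'$ are bounded in the Sobolev space $H^1$ and have uniformly small tails. So the functions $\mathcal T_S(\cdot,y)$, for $|y|\le\Lambda$ and $S\in\Sigma_\delta$, form a precompact subset of $L^2$. The multiplier $a$ tends to zero strongly. Hence $\int\|a\mathcal T_S(\cdot,y)\|^2f(y)\,dy\to0$, which proves the first limit.

For $m=1$ or $m=a$, the kernel $K_{\ell m}$ is an even integrable function of integral $m(0)$, rescaled by $N$. The Itô isometry gives
$$\begin{aligned}\mathbf E_S\langle\ell M,m(S\eta)\rangle&=-\iint K_{\ell m}(x-y)f'(x)\big(1_{\{y>x\}}-F(y)\big)dx\,dy+O(\sqrt{N/T})\\&=\int f'\,(K_{\ell m}*F)+o(1)=-m(0)\int f^2+o(1).\end{aligned}$$
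Finally, $\mathbf E_S\|\ell M\|^2=\frac N{2\pi}\int\ell^2$, and $M$ and $\eta$ are centered. Expanding the two squares and using (7) completes the proof. □

The last lemma uses the white noise indexed by position and local time, for which see Aïdékon, Hu and Shi [1]. The local time formulas are in [15, Ch. VI].

**Lemma 8.** *There is a centered Gaussian field $\xi_S$ with $\mathbf E_S\xi_S(\psi)^2=\int\psi^2f$ such that $\mathbf E_S\|m(M-\xi_S)\|^2\le CNT^{-1/2}\to0$ for every bounded compactly supported $m$.*

*Proof.* Continue $X$ beyond time $T$, and put
$$\xi_S(\psi)=T^{-1/2}\int_0^\infty\psi(X_t)\,1_{\{L_t(X_t)\le Tf(X_t)\}}\,dW_t.$$
By recurrence $L_\infty\equiv\infty$. The occupation formula then shows that the total bracket equals the constant $\int\psi^2f$. Hence $\xi_S(\psi)$ is Gaussian, and it is linear in $\psi$.

The same formula gives $\mathbf E_S(M-\xi_S)(\psi)^2=\int\psi^2\,\mathbf E_S|f_T^\circ-f|$. Take $\psi=K_m(x-\cdot)$, integrate over $x$, and apply Lemma 6. □
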